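# On the Limits of the Completeness Condition with Light-Tailed Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a scalar regressor $X=\nu(Z)+\varepsilon$, with $\varepsilon$ independent of the instrument $Z$. When $\nu(Z)$ is normal, non-normal errors with very light tails are known to rule out completeness for integrable functions. We show that this obstruction stops exactly at tails of order $\exp(-c|x|\log|x|)$. If $\nu(Z)$ has full support, completeness holds whenever $\varepsilon$ is a normal variable plus an independent compound Poisson variable with bounded, absolutely continuous jumps. Such errors allow arbitrarily large $c$. With discrete jumps, the answer depends on arithmetic. Let $\nu(Z)$ be normal and $\varepsilon=N+P+aP'$, with independent standard normal and Poisson terms and $0<a<1$. If $a$ is not a Liouville number, completeness holds if and only if $a$ is irrational and larger than $1/2$. Both outcomes occur among Liouville numbers larger than $1/2$.

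Keywords: completeness, instrumental variables, location families, Diophantine approximation.

## 1 Introduction

A random variable $X$ is called complete for $Z$ when every measurable real function $h$ with $\mathbb E|h(X)|<\infty$ satisfies

$$\mathbb E[h(X)|Z]=0\ \text{ a.s.}\quad\Longrightarrow\quad h(X)=0\ \text{ a.s.}\tag{1.1}$$

This is the identifying condition of nonparametric instrumental regression (Newey and Powell, 2003). D'Haultfoeuille (2006, 2011) studied it for an additive first stage with an independent error and an instrument of large support. For bounded $h$, it suffices that the characteristic function of the error has no real zero. For integrable $h$, Theorem 2.3 of the 2006 paper gives a positive result for normal errors and for certain polynomially tailed ones. It gives a negative result for non-normal errors with a finite moment $\mathbb E\exp(\delta_1|\varepsilon|^{1+\delta_2})$.

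These statements build on the theory of location families. Sufficient conditions in that theory are due to Isenbeck and Rüschendorf (1992) and Mattner (1992), and the negative result to Mattner (1993). Later work includes the $L^2$-complete families of Andrews (2017), the perturbation conditions of Hu and Shiu (2018) and the non-testability theorem of Canay et al. (2013). We know of no earlier complete location family, other than the normal one, whose density has all exponential moments. One might therefore expect the negative result to extend to all such densities. Since that result comes from complex zeros of the moment generating function, one might instead expect completeness whenever there are no such zeros.

This paper shows that both expectations are wrong. We first give a nonparametric class of errors with Poisson-type tails which yield completeness for every instrument of full support. It follows that the exponent $|\varepsilon|^{1+\delta_2}$ in the negative result can be lowered to "every multiple of $|\varepsilon|\log(1+|\varepsilon|)$", and that no fixed multiple suffices.

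We then examine the errors $N+P+aP'$. Their log-densities have the same asymptotics, and their moment generating functions have no complex zero. Yet, with a normal instrument, completeness holds at $a=1/\sqrt2$, fails at $a=1/\sqrt5$, and fails at every rational $a$.

Section two states the results, and section three translates them into identification statements. Section four contains the proofs.

## 2 Main results

We work with a scalar regressor and no covariates:

$$X=V+\varepsilon,\qquad V=\nu(Z).\tag{2.1}$$

The following assumptions will be used.

**A1.** $\varepsilon$ is independent of $Z$ and has a density $f$.

**A2.** The support of $V$ is $\mathbb R$.

**A3.** For some $C$, $\mathbb E e^{tV}\le Ce^{Ct^2}$ for all real $t$.

A2 is used for the positive results and A3 for the negative ones. A normal $V$ satisfies both. To measure the tails of the error, let

$$\mathcal M(c)=\mathbb E\exp\big(c|\varepsilon|\log(1+|\varepsilon|)\big).$$

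We first record what the existing method gives. The next statement is the argument of Mattner (1993) combined with a theorem of Ostrovskii (1962).[^1]

**Proposition 2.1** *Assume (2.1), A1 and A3. If $\varepsilon$ is not normal and $\mathcal M(c)<\infty$ for every $c>0$, then $X$ is not complete for $Z$.*

[^1]: Some restriction on the tails of $V$ is needed, here and under assumption A7 ii) of D'Haultfoeuille (2006). If $V$ is Cauchy, every $h$ with $\mathbb E|h(X)|<\infty$ is a tempered distribution. If $\varepsilon$ is moreover a mixture of two centered normals, Fourier transformation gives completeness.

### 2.1 Continuous jump case

**A4.** $\varepsilon=N+\xi_1+\dots+\xi_P$, where $N$ is nondegenerate normal, $P$ is Poisson with mean $\lambda>0$, the $\xi_k$ are identically distributed with $|\xi_k|\le b$, and all these variables are independent.

**Theorem 2.2** *Assume (2.1), A1, A2 and A4. If $\xi_1$ has a density, then $X$ is complete for $Z$. Moreover, $\varepsilon$ is not normal and $\mathcal M(c)<\infty$ for all $c<1/b$.*

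No regularity is required of the jump density. Since $b$ can be arbitrarily small, "every $c$" in Proposition 2.1 cannot be replaced by any single value of $c$. Uniform jumps on $[-b,b]$ show this even for symmetric errors.

### 2.2 Discrete jump case

The continuity of the jumps is more than a technical convenience. Consider the following special case of A4.

**A5.** $\varepsilon=N+P+aP'$ with $0<a<1$, where $N$ is standard normal, $P$ and $P'$ are Poisson with mean one, and the three are independent.

For irrational $a$, let $q_n$ be the denominators of its continued fraction convergents, and put

$$\ell_n=\frac{\log q_{n+1}}{q_n\log q_n},\qquad n\ge2 .$$

**Theorem 2.3** *Assume (2.1), A1 and A5.*

*1) Under A2, $X$ is complete for $Z$ if $a>1/2$ is irrational and $\limsup\ell_n<a$.*

*2) Under A3, $X$ is not complete for $Z$ if $a<1/2$, if $a$ is rational, or if $a$ is irrational and $\liminf\ell_n>a$.*

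An irrational $a$ has $\ell_n\to0$ unless it is a Liouville number. Thus, under A2 and A3, a non-Liouville $a$ gives completeness exactly when it is irrational and exceeds $1/2$. Every subinterval of $(1/2,1)$ contains Liouville numbers with $\ell_n\to0$ and others with $\ell_n\to\infty$, so the Diophantine condition cannot be dropped. The theorem leaves open the Liouville numbers $a>1/2$ with $\liminf\ell_n\le a\le\limsup\ell_n$.

The source of these conditions is the moment generating function $M$. For large $t$, $|M(t+iy)|$ has ridges near the lines $y\in2\pi\mathbb Z$. We construct functions violating (1.1) by integrating over contours which follow two ridges. At height $2\pi k$, $\log|M|$ falls short of $\log M(t)$ by $e^{at}(1-\cos2\pi ka)$ plus a term that does not depend on $t$. This deficit vanishes for some $k\ge1$ if $a$ is rational. In a strip of width $2\pi$, a bounded holomorphic function can offset it if $a<1/2$. Most of the work lies in showing that, under the conditions of part 1, no function of any kind violates (1.1).

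## 3 Implications for nonparametric instrumental regression

Add to (2.1) the equation

$$Y=\varphi(X)+\eta,\qquad\mathbb E(\eta|Z)=0.\tag{3.1}$$

A function $\varphi\in L^p(\mathbb P^X)$ is identified in $L^p$ if it is the only element of that space with $\mathbb E[Y-\varphi(X)|Z]=0$.

**Proposition 3.1** *Assume (2.1), (3.1) and A1–A4.*

*1) If $\varphi\in L^p(\mathbb P^X)$ with $p>1$, then $\varphi$ is identified in $L^p$.*

*2) An integrable $\varphi$ is identified in $L^1$ in the cases of Theorem 2.2 and Theorem 2.3, part 1. It is not identified in $L^1$ in the cases of Theorem 2.3, part 2.*

Part 1 is elementary and is included for comparison. It shows that the arithmetic phenomenon is specific to $L^1$, the largest space in which (3.1) makes sense. At $a=2/3$, for example, the conditional moment restriction alone does not identify $\varphi$, while the added assumption of a finite moment of any order above one does. At $a=1/\sqrt2$, no added assumption is needed.

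## 4 Proofs

We write $z=t+iy$ and $\bar\partial=(\partial_t+i\partial_y)/2$, and $\iint$ denotes integration with respect to area. Positive constants $C,c$ may change from line to line.

### 4.1 Proposition 2.1

Ostrovskii's theorem states that a distribution is normal if $M(z)=\mathbb Ee^{z\varepsilon}$ is entire, has no zero, and satisfies $\log\log\max_{|z|=r}|M(z)|=o(r)$ (Ostrovskii, 1962; see also Eremenko and Fryntov, 2021). For $x\ge0$, $rx-cx\log(1+x)\le ce^{r/c}$. Hence $\log|M(z)|\le ce^{|z|/c}+\log\mathcal M(c)$ for every $c$, and the growth condition holds. So $M(z_0)=0$ for some $z_0$. By A3, $e^{z_0X}$ is integrable. Its conditional mean is zero, so its real or imaginary part violates (1.1). ∎

### 4.2 Three lemmas

We attach an entire function to each solution of $\mathbb E[h(X)|Z]=0$, in the manner of Carleman (1944). We control it through an almost holomorphic function, a technique developed by Dyn'kin (1993), Volberg (1982) and Borichev and Hedenmalm (1995).

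Assume A4. After an affine change of $X$ and $V$, $\varepsilon$ is centered and $N$ has variance one. Let $\Pi$ be $\lambda$ times the law of $\xi_1$. Then $\mathbb Ee^{z\varepsilon}=e^{K(z)}$, where

$$K(z)=\frac{z^2}2+\int(e^{sz}-1-sz)\,\Pi(ds).$$

On the real line, $K\ge0$ and $1\le K''(t)\le Ce^{b|t|}$. Put

$$\Delta(z)=\int e^{st}(1-\cos sy)\,\Pi(ds),\qquad D(z)=K(t)-\operatorname{Re}K(z)=\frac{y^2}2+\Delta(z).$$

Let $t_x$ solve $K'(t_x)=x$, and let $I(x)=xt_x-K(t_x)$. Then $I'(x)=t_x$ and $0<I''\le1$.

*Bounds on the density.* By exponential tilting, $f(x)e^{I(x)}=(2\pi)^{-1/2}\mathbb Ee^{-W^2/2}$. Here $W$ is a centered compound Poisson variable with Lévy measure $\Pi_x(ds)=e^{st_x}\Pi(ds)$, of mass $\lambda_x\le\lambda e^{b|t_x|}$. The Mecke identity gives

$$\tfrac12\mathbb E|W|=\mathbb E[W1_{W>0}]=\int s\,[\mathbb P(W+s>0)-\mathbb P(W>0)]\,\Pi_x(ds)\le b\lambda_x\mathbb P(|W|\le b).$$

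Since $\mathbb E|W|\ge b\,\mathbb P(|W|>b)$, we get $\mathbb P(|W|\le b)\ge1/(1+2\lambda_x)$. Thus $ce^{-b|t_x|}\le f(x)e^{I(x)}\le1$. We also have

$$0\le I(x-\theta)-I(x)+\theta t_x\le\theta^2/2,\qquad|t_{x-\theta}-t_x|\le|\theta|.\tag{4.1}$$

Consequently,

$$c_\theta e^{-b|t_x|}\le f(x-\theta)\,e^{I(x)-\theta t_x}\le1.\tag{4.2}$$

*Reduction to smooth functions.* Put $F_h(\theta)=\int h(x)f(x-\theta)dx$. Let $\mathcal N$ be the space of smooth real functions $h$ such that $F_h\equiv0$ and

$$|h(x)|\le C_ne^{I(x)-n|t_x|}\quad\text{for every }n.$$

By (4.1), $\mathcal N$ is translation invariant.

Assume A1 and A2, and let $h$ satisfy $\mathbb E|h(X)|<\infty$ and $\mathbb E[h(X)|Z]=0$. For a dense set of $\theta$, $F_h(\theta)$ converges absolutely and vanishes. The lower bound in (4.2) gives $\int|h(x)|e^{-I(x)+n|t_x|}dx<\infty$ for all $n$. By the upper bound, $F_{|h|}$ and $F_h$ are then finite and continuous, so $F_h\equiv0$. By (4.1), $h*\psi\in\mathcal N$ for every smooth compactly supported real $\psi$. Completeness therefore follows from $\mathcal N=\{0\}$.

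*The entire function.* For $g$ bounded and integrable on $\mathbb C$, the Cauchy transform

$$\mathcal Cg(\zeta)=\frac1\pi\iint\frac{g(z)}{\zeta-z}$$

is continuous and satisfies $|\mathcal Cg|\le2\|g\|_\infty+\|g\|_1$. It solves $\bar\partial\,\mathcal Cg=g$ in the sense of distributions, and it is smooth on any open set where $g$ is smooth. For $h\in\mathcal N$, define

$$R(z)=\tfrac12h(K'(t))K''(t)e^{K(z)-zK'(t)},\qquad G=\mathcal CR,$$

$$L(z)=\int_0^{K'(t)}h(x)e^{-zx}dx,\qquad H=L-e^{-K}G.$$

The definition of $\mathcal N$ gives $|R(z)|\le C_ne^{-n|t|-D(z)}$ for every $n$. As $h$ is real, $|G|$ and $|H|$ are even in $y$.

**Lemma 4.1** *$H$ is entire, $L$ is bounded, and $|G(z)|\le C_ne^{-n|t|-y^2/2}$ for every $n$. If $H$ is bounded for every $h\in\mathcal N$, then $\mathcal N=\{0\}$.*

*Proof.* We have $\bar\partial L=e^{-K}R$, so $H$ is entire. For $x$ between $0$ and $K'(t)$, $tx\ge t_xx\ge I(x)$. The integrand of $L$ is thus dominated by $C_ne^{-n|t_x|}$, which is integrable for $n>b$. Hence $L$ is bounded, and $L(t)\to0$ as $t\to+\infty$.

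Laplace inversion on the line $\operatorname{Re}z=t_x$ gives, for real $\theta$,

$$\frac1\pi\iint_{t>0}R(z)e^{\theta z}=\int_0^\infty h(x)f(x-\theta)dx,\tag{4.3}$$

and similarly for $t<0$. So $\iint Re^{\theta z}=0$ for real $\theta$, and by analyticity for complex $\theta$. Since $(e^{\theta(z-\zeta)}-1)/(z-\zeta)=\int_0^\theta e^{s(z-\zeta)}ds$, it follows that

$$G(\zeta)=e^{-\theta\zeta}\,\mathcal C(Re^{\theta z})(\zeta).$$

For $\zeta=t'+iy'$, take $\theta=n\operatorname{sgn}(t')-iy'$. Then $|e^{-\theta\zeta}|=e^{-n|t'|-y'^2}$ and $|Re^{\theta z}|\le C_{n+1}e^{y'^2/2}e^{-|t|-(y-y')^2/2}$. This proves the bound on $G$.

In particular, $H(t)\to0$ as $t\to+\infty$. If $H$ is bounded, it is therefore zero. Then $G=e^KL$ vanishes on the imaginary axis. As $Re^{\theta z}=\bar\partial(Ge^{\theta z})$, Green's formula shows that (4.3) is zero for all $\theta$. Applying this to $h(\cdot+u)$ with $\theta=-u$ gives $\int_u^\infty hf=0$ for every $u$. Hence $h=0$. ∎

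From now on, multiply $h$ by a positive constant so small that $|G|\le\frac14e^{-y^2/2}$, and that $|\mathcal C(R1_Q)|\le\frac14e^{-m}$ whenever $\Delta\ge m$ on an open set $Q$. Put $\Lambda=-\log|G|$, so that $\Lambda\ge\log4+y^2/2$. Then

$$|H|\le C+\exp\big(y^2/2-\Lambda+\Delta-K(t)\big)\le C+e^{\Delta}.\tag{4.4}$$

The next two lemmas give lower bounds on $\Lambda$.

**Lemma 4.2** *Let $Q$ be a bounded open set on which $\Delta\ge m\ge0$. Let $\Phi$ be harmonic on $Q$ and continuous on $\bar Q$, with $\Phi\le\min(m,\Lambda)$ on $\partial Q$. Then $\Lambda\ge\Phi/3$ on $\bar Q$.*

*Proof.* The function $G_1=G-\mathcal C(R1_Q)$ is holomorphic on $Q$, and $|G_1|\le1/2$. We have $|G_1|\le\frac54e^{-\Phi}$ on $\partial Q$, hence on $\bar Q$ by the maximum principle. Thus $|G_1|^3\le\frac5{16}e^{-\Phi}$, and $|G_1|\le\frac34e^{-\Phi/3}$. Finally, $|G-G_1|\le\frac14e^{-m}\le\frac14e^{-\Phi/3}$. ∎

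**Lemma 4.3** *Let $\beta,c_0,y_0>0$, $1\le Y_0\le Y_1\le\cdots$ and $0\le T_0\le T_1\le\cdots$. Put $\rho_0=1$ and $\rho_j=\rho_{j-1}\exp(\pi+\pi(T_{j+1}-T_j)/Y_j)$. Assume that*

*(i) $\Delta(z)\ge c_0e^{\beta(t-T_j)}Y_j^4$ whenever $t\ge T_j$ and $0\le y-y_0\le Y_j$;*

*(ii) $c_0\rho_j\le Y_j^2$ for all $j$;*

*(iii) $\sup_j\rho_j^{-1}\log(Y_{j+1}/Y_j)=\infty$.*

*Then, for $t\ge T_1+Y_0$ and $0\le y-y_0\le Y_0$,*

$$\Lambda(z)\ge c_0^2e^{\beta(t-T_1-Y_0)}\sin\big(\pi(y-y_0)/Y_0\big).$$

*Proof.* Fix $T\ge0$. Write $w=y-y_0$ and $m_j=c_0^2e^{\beta T}\rho_jY_j^2$, and consider the statement

$$\Lambda\ge m_j\sin(\pi w/Y_j)\quad\text{on }\ \Sigma_j=\{t=T+T_{j+1}+Y_j,\ 0\le w\le Y_j\}.\tag{$*_j$}$$

It suffices to prove $(*_0)$.

We first show that $(*_j)$ holds for some $j$. Put $Y=Y_{j+1}$, $s=t-T-T_{j+1}$ and $\zeta=s+iw$. On the quarter disc $Q=\{s>0,\ w>0,\ |\zeta|<Y\}$, let

$$\Phi=-\frac1\pi\operatorname{Im}\big(\zeta^2\log(\zeta/Y)\big)=\frac1\pi\Big(2sw\log\frac Y{|\zeta|}+(w^2-s^2)\arg\zeta\Big).$$

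On $\partial Q$, $\Phi\le w^2/2\le\min(Y^2/2,\Lambda)$. If $Y_{j+1}/Y_j$ is large, then $\Sigma_j\subset\bar Q$, and $\Delta\ge Y^2/2$ on $Q$ by (i). Since $\arg\zeta\le w/s$, Lemma 4.2 gives on $\Sigma_j$

$$\Lambda\ge\frac{2Y_jw}{3\pi}\big(\log(Y_{j+1}/Y_j)-1\big).$$

As $\pi Y_jw\ge Y_j^2\sin(\pi w/Y_j)$, (iii) provides a $j$ for which $(*_j)$ holds.

Next, $(*_j)$ implies $(*_{j-1})$. On the rectangle $T+T_j<t<T+T_{j+1}+Y_j$, $0<w<Y_j$, (i) and (ii) give $\Delta\ge m_j$. Apply Lemma 4.2 with

$$\Phi=m_j\,\frac{\sinh(\pi(t-T-T_j)/Y_j)}{\sinh(\pi(T_{j+1}-T_j+Y_j)/Y_j)}\,\sin(\pi w/Y_j).$$

The denominator is at most $\rho_j/(2\rho_{j-1})$. On $\Sigma_{j-1}$, the numerator is at least $\pi Y_{j-1}/Y_j$, and by concavity $\sin(\pi w/Y_j)\ge(Y_{j-1}/Y_j)\sin(\pi w/Y_{j-1})$. Hence $\Phi/3\ge m_{j-1}\sin(\pi w/Y_{j-1})$ there. ∎

### 4.3 Theorem 2.2

The function $K$ is not quadratic, so $\varepsilon$ is not normal. In the original scale, $\log\mathbb Ee^{t\varepsilon}\le Ce^{b|t|}$. Chernoff's bound with $t=\pm b^{-1}\log x$ gives $\mathbb P(|\varepsilon|>x)\le2\exp(Cx-b^{-1}x\log x)$ for $x\ge1$, which proves the moment claim. By Lemma 4.1, it remains to show that $H$ is bounded.

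*Step 1: a lower bound on $\Lambda$.* Let $\mathcal B$ be the set of $\beta\ne0$ with $\Pi\{s:s/\beta>1\}>0$. It is open, and it has full $\Pi$-measure because $\Pi$ has no atom. We claim that, for $\beta\in\mathcal B$ and $0<y_1\le1$, there is $c>0$ such that

$$\Lambda(z)\ge ce^{\beta t}\qquad(t\in\mathbb R,\ |y|\ge y_1).\tag{4.5}$$

Replacing $\varepsilon$ by $-\varepsilon$ and $h(x)$ by $h(-x)$ replaces $\Lambda(z)$ by $\Lambda(-z)$. We may therefore take $\beta>0$, and also $y>0$.

The function $y\mapsto\int_{s>\beta}(1-\cos sy)\Pi(ds)$ is continuous and positive on $(0,\infty)$. It has a positive limit at infinity by the Riemann–Lebesgue lemma. Thus $\Delta\ge ce^{\beta t}$ for $t\ge0$ and $y\ge y_1/2$.

Take $Y_0=1$, $Y_{j+1}=e^{Y_j}$ and $T_j=(4/\beta)\log Y_j$. Then $\rho_j\le C^j$, and (i)–(iii) hold with the same $c_0$ for all $y_0\ge y_1/2$. Lemma 4.3 with $y_0=y-y_1/2$ gives (4.5) for $t\ge T_1+1$. For the remaining $t$, use $\Lambda\ge\log4$.

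*Step 2: a stopped Brownian motion.* Following a device of Volberg (1982), let

$$\Omega=\{|G|>(1+y^2)e^{-D}\},\qquad v=\mathcal C(1_\Omega R/G).$$

On $\Omega$, $|R/G|\le Ce^{-|t|}/(1+y^2)$, so $v$ is bounded and continuous. The function $Ge^{-v}$ is holomorphic and nonvanishing on $\Omega$. Therefore $\Lambda+\operatorname{Re}v$ is harmonic on $\Omega$, continuous on $\bar\Omega$ and bounded below. Outside $\Omega$, (4.4) gives

$$|H|\le C(1+y^2).\tag{4.6}$$

Let $B$ be a planar Brownian motion started at $z_0\in\Omega$, with filtration $(\mathcal F_r)$, and let $\tau$ be its exit time from $\Omega$. A local martingale which is bounded below is a supermartingale, so

$$\mathbb E\Lambda(B_{r\wedge\tau})\le\Lambda(z_0)+C\le D(z_0)+C,\tag{4.7}$$

with $C$ independent of $r$ and $z_0$. Since $\Lambda\ge y^2/2$, this bounds $\mathbb E(r\wedge\tau)$, so $\tau<\infty$ a.s. By Fatou's lemma, (4.7) also holds at time $\tau$. On $\partial\Omega$, $\Lambda=D-\log(1+y^2)\ge\Delta-1$. Hence $\mathbb E\Delta(B_\tau)<\infty$.

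*Step 3: uniform integrability.* Let $\beta\in\mathcal B$. Using (4.5) when $|\beta y|>1$, we have everywhere

$$|e^{\beta z}|\le2\operatorname{Re}e^{\beta z}+C_\beta\Lambda(z).$$

By (4.7), the martingale $e^{\beta B_{r\wedge\tau}}$ is bounded in $L^1$. Since $\mathcal B$ is open, it is also bounded in $L^p$ for some $p>1$. Thus $e^{\beta B_{r\wedge\tau}}=\mathbb E[e^{\beta B_\tau}|\mathcal F_r]$.

Let $k(z)=\int|e^{sz}|\Pi(ds)$. For $s\in\mathcal B$, take expectations at $z=B_\tau$ in the identity $|e^{sz}|=e^{st}(1-\cos sy)+\operatorname{Re}e^{sz}$, and then integrate in $s$. This gives

$$\mathbb Ek(B_\tau)=\mathbb E\Delta(B_\tau)+\int\operatorname{Re}e^{sz_0}\,\Pi(ds)<\infty.$$

Moreover, $k(B_{r\wedge\tau})\le\mathbb E[k(B_\tau)|\mathcal F_r]$. By (4.4), $\log^+|H|\le C+2k$. So the nonnegative local submartingale $\log^+|H(B_{r\wedge\tau})|$ is dominated by a uniformly integrable martingale.

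*Step 4: conclusion.* Optional stopping, (4.6), Jensen's inequality and (4.7) give

$$\log^+|H(z_0)|\le C+\log\big(1+\mathbb E(\operatorname{Im}B_\tau)^2\big)\le C+\log(1+D(z_0)),$$

with constants independent of $z_0$. Together with (4.6), this yields $|H|\le C(1+D)$ on $\mathbb C$, so $H$ is of exponential type. On both coordinate axes $\Delta$ is bounded, and so is $H$ by (4.4). The Phragmén–Lindelöf theorem in each quadrant shows that $H$ is bounded. ∎

### 4.4 Theorem 2.3, part 1

Now $\Pi=\delta_1+\delta_a$, and

$$\Delta(z)=e^t(1-\cos y)+e^{at}(1-\cos ay).$$

We again show that $H$ is bounded. Let $\|\cdot\|$ denote the distance to the nearest integer. We use the classical inequalities (Khinchin, 1964)

$$\|q_na\|<1/q_{n+1},\qquad\|ra\|\ge1/(2q_n)\quad\text{for integers }1\le r<q_n.\tag{4.8}$$

*Step 1: $\Lambda\ge ce^{at}$ for large $t$, uniformly for $y$ in any compact subset of $(0,\infty)$.* Choose $\gamma\in(0,1)$ such that

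$$\log q_{n+1}\le\gamma a(q_n-1)\log q_n\tag{4.9}$$

for all large $n$. Let $u_0\ge3$ be any denominator from which (4.9) holds onward. Given $u_k$, let $v_k$ be the next denominator, and let $u_{k+1}$ be the largest denominator not exceeding $e^{v_k}$. Thus $v_k\le u_{k+1}\le e^{v_k}<v_{k+1}$. For $j=3k,\ 3k+1,\ 3k+2$, define respectively

$$(d_j,d_j')=(u_k,u_k),\quad(\min(u_k^2,v_k),v_k),\quad(v_k,v_k).$$

Put $Y_j=2\pi(d_j-1)$ and $T_j=a^{-1}\log(d_j'^{\,2}Y_j^4)$. Both sequences are nondecreasing. We check the conditions of Lemma 4.3 with $\beta=a$, any $y_0\in(0,\pi)$, and $c_0$ small.

Let $0\le y-y_0\le Y_j$, and let $r$ be an integer nearest to $y/2\pi$. Then $0\le r<d_j'$. If $r\ge1$, (4.8) gives

$$2-\cos y-\cos ay\ge8\|y/2\pi\|^2+8\|ay/2\pi\|^2\ge4\|ra\|^2\ge1/d_j'^{\,2}.$$

If $r=0$, the left side is at least $1-\cos y_0$. Since $\Delta\ge e^{at}(2-\cos y-\cos ay)$ for $t\ge0$, (i) holds.

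For $j=3k+1$ and $j=3k+2$, $T_{j+1}/Y_j$ is bounded, because $\log v_k\le\min(u_k^2,v_k)$ and $\log u_{k+1}\le v_k$. For $j=3k$,

$$\frac{\rho_j}{\rho_{j-1}}\le C\exp\Big(\frac{\log v_k}{a(u_k-1)}\Big)\le C\min(u_k,\log v_k)^\gamma.$$

Indeed, the exponential is at most $u_k^\gamma$ by (4.9), and it is bounded when $\log v_k\le u_k$. Since $v_{l+1}>e^{v_l}$, we have $C^k\prod_{l<k}\log v_l=v_{k-1}^{o(1)}$. Also $v_{k-1}\le\min(u_k,\log v_k)$. Hence, for any $\gamma'\in(\gamma,1)$,

$$\rho_{3k+2}\le C\min(u_k,\log v_k)^{\gamma'}.$$

As $Y_{3k}\ge u_k$, this gives (ii). For large $k$, $Y_{3k+2}/Y_{3k-1}\ge\sqrt{v_k}$. So one of $j=3k-1,3k,3k+1$ has $\log(Y_{j+1}/Y_j)\ge\frac16\log v_k$, and (iii) follows from $\gamma'<1$. Since $y_0$ can be arbitrarily small and $Y_0$ arbitrarily large, Lemma 4.3 proves the claim.

*Step 2: from $e^{at}$ to $e^t$.* This step uses $a>1/2$. It is analogous to the relative Watson lemma of Malgrange and Ramis (1992).

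Fix $1/2<\kappa<\beta<a$ and a positive odd multiple $y_*$ of $\pi$. On the strip $|y-y_*|\le\pi/(2\kappa)$, we have $\Delta\ge c_1e^t$ for some $c_1>0$, because $\pi/(2\kappa)<\pi$. Let $\omega(y)=\cos(\kappa(y-y_*))$. Choose $l>0$ so large that $\sinh\kappa\ge3e^{-\beta l}\sinh(\kappa(l+1))$. For any real $t_0$, put

$$t_j=t_0+jl,\qquad m_j=c_1e^{t_0-1-l+\beta jl}.$$

By Step 1 and $\beta<a$, the inequality $\Lambda(t_j+iy)\ge m_j\omega(y)$ holds across the strip for large $j$. On the part of the strip where $t_{j-1}-1<t<t_j$, we have $\Delta\ge m_j$. Lemma 4.2 with

$$\Phi=m_j\,\omega(y)\,\frac{\sinh(\kappa(t-t_{j-1}+1))}{\sinh(\kappa(l+1))}$$

carries the inequality from $j$ to $j-1$. It therefore holds for $j=0$. Since $\kappa<1$, there is $c_2>0$ such that

$$\Lambda(z)\ge c_2e^t\qquad(t\in\mathbb R,\ |y-y_*|\le\pi/2).\tag{4.10}$$

*Step 3: conclusion.* Since $K(t)\ge e^t+e^{at}-4$, (4.4) gives

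$$|H|\le C+\exp\big(4+y^2/2-\Lambda+e^{at}-e^t\cos y\big).$$

So $|H|$ is bounded by a single constant $C_*$ on all the lines $y\in2\pi\mathbb Z$. Choose $d\in(0,\pi/2)$ with $\cos d<c_2$. By (4.10), $H$ is also bounded on the lines $y=y_*\pm d$.

These two lines cut the strip $|y-y_*|\le\pi$ into three strips of width less than $\pi$. As $|H|\le C+\exp(4e^{|t|})$, the Phragmén–Lindelöf theorem shows that $H$ is bounded on each of them. Being bounded on $|y-y_*|\le\pi$, $|H|$ is at most $C_*$ there. Since $y_*$ is arbitrary and $|H|$ is even in $y$, $H$ is bounded on $\mathbb C$. ∎

### 4.5 Theorem 2.3, part 2

We keep the notation $K$, $\Delta$ and $\mathcal C$.

**Lemma 4.4** *Assume A1, A3 and A5. Let $S$ be a simply connected domain with $\{t>0,\ 0<y<2\pi\}\subset S\subset\{t>0\}$, and let $S'=\{z\in S:\operatorname{dist}(z,\partial S)\le2e^{-t}\}$. Suppose that a harmonic function $U$ on $S$ satisfies $U\ge|z|^2$ on $S$ and $\Delta\le C(1+U)$ on $S'$. Then $X$ is not complete for $Z$.*

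*Proof.* Let $A$ be large, and let $g$ be holomorphic on $S$ with $|g|=e^{-AU}$. The function

$$\chi(z)=\min\big(1,(e^t\operatorname{dist}(z,\mathbb C\setminus S)-1)^+\big)$$

is locally Lipschitz and vanishes near $\mathbb C\setminus S$. It satisfies $|\nabla\chi|\le3e^t1_{S'}$ almost everywhere. Put $\mu=e^{-K}g\,\bar\partial\chi$, extended by zero outside $S$. For $A$ large,

$$|\mu(z)|\le e^{K(t)}|\mu(z)|\le Ce^{-A|z|^2/2}.$$

Define the continuous function $h(x)=\iint e^{xz}\mu(z)$. By A3, $\mathbb E|h(X)|\le\iint\mathbb E(e^{tV})e^{K(t)}|\mu|<\infty$ for $A$ large. For every real $\theta$, the Gaussian decay of $\chi g$ gives

$$\mathbb Eh(\theta+\varepsilon)=\iint\bar\partial(\chi ge^{\theta z})=0.$$

As $X$ has a positive density, it remains to show that $h\not\equiv0$. Its real or imaginary part will then violate (1.1).

Suppose that $h\equiv0$. For $\operatorname{Re}\zeta<0$,

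$$\mathcal C\mu(\zeta)=-\frac1\pi\int_{-\infty}^0e^{-x\zeta}h(x)dx=0.$$

The function $\chi ge^{-K}-\mathcal C\mu$ is entire and vanishes on the left half-plane, so it is zero. Hence $\chi ge^{-K}$ is bounded. Since $\operatorname{Re}K(t+i\pi)\sim-e^t$, we get $U(t+i\pi)\ge ce^t$ for large $t$. However, Harnack's inequality in discs of radius $\pi$ gives $|\nabla U|\le(2/\pi)U$ at $t+i\pi$ for $t\ge\pi$. So $U(t+i\pi)\le Ce^{2t/\pi}$, a contradiction. ∎

On $\{t\ge0\}$, $|\nabla\Delta|\le Ce^t$. Hence $\Delta(z)\le\Delta(z')+C$ when $z\in S'$ and $z'$ is a nearest point of $\partial S$. We now treat the three cases.

*The cases $a<1/2$ and $a$ rational.* If $a<1/2$, take $q=1$ and $\beta\in(a,1/2)$. If $a=p/q$, take $\beta\in(0,1/(2q))$. Let

$$S=\{t>0,\ 0<y<2\pi q\},\qquad U=A'e^{\beta t}\cos(\beta(y-\pi q)).$$

Then $U\ge cA'e^{\beta t}\ge|z|^2$ on $S$ for $A'$ large. On $\partial S$, $\Delta\le4e^{at}$ in the first case and $\Delta\le4$ in the second. Lemma 4.4 applies.

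*The case $\liminf\ell_n>a$.* Put $l_n=(2/a)\log q_{n+1}$ and $s_n=l_n/(2q_n)$. For some $\gamma>1$, $s_n\ge\gamma\log q_n$ for all large $n$. Let $S$ be the quadrant $\{t>0,\ y>0\}$ with the slits

$$\{y=2\pi q_n,\ 0\le t\le l_n\},\qquad n\ge2,$$

removed. This domain is simply connected. On the $n$-th slit, (4.8) gives $\Delta\le2\pi^2q_{n+1}^2\|q_na\|^2\le2\pi^2$. So $\Delta$ is bounded on $\partial S$.

Let $\tau$ be the exit time of Brownian motion from $S$. It suffices to prove that $\mathbb E_z\tau<\infty$ for all $z\in S$, since Lemma 4.4 then applies to the harmonic function $U(z)=|z|^2+2\mathbb E_z\tau$.

We use two formulas obtained by separation of variables. If $2t\le Y\le l$, the probability of leaving $(0,l)\times(0,Y)$ through its right side, starting from $t+iy$, is

$$\sum_{k\text{ odd}}\frac4{\pi k}\,\frac{\sinh(k\pi t/Y)}{\sinh(k\pi l/Y)}\sin\frac{k\pi y}Y\le C\,\frac{ty}{Y^2}\,e^{-\pi l/Y}.\tag{4.11}$$

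If $Y\ge2$, the mean exit time from $(0,\infty)\times(0,Y)$ is

$$\sum_{k\text{ odd}}\frac{8Y^2}{\pi^3k^3}(1-e^{-k\pi t/Y})\sin\frac{k\pi y}Y\le C(1+ty\log Y).\tag{4.12}$$

The first bound uses $|\sin x|\le x$ and $\sinh x\le xe^x$. The second follows by splitting the sum at $k=Y$.

Fix $z\in S$, and let $\sigma_n$ be the first time at which $\operatorname{Re}B=l_n$. For large $n$, $z$ lies in the rectangle $(0,l_n)\times(0,2\pi q_n)$, whose left, lower and upper sides belong to $\partial S$. Thus $\mathbb E_z(\tau\wedge\sigma_n)<\infty$, and (4.11) gives

$$\mathbb P_z(\sigma_n<\tau)\le Cq_n^{-2}e^{-s_n}.$$

On this event, $B_{\sigma_n}=l_n+iy$ with $0<y<2\pi q_n$. Until time $\tau\wedge\sigma_{n+1}$, the path stays in $(0,\infty)\times(0,2\pi q_{n+1})$. The strong Markov property and (4.12) give

$$\mathbb E_z[\tau\wedge\sigma_{n+1}-\tau\wedge\sigma_n]\le Cq_n^{-2}e^{-s_n}\,l_nq_n\log q_{n+1}\le Cq_ns_n^2e^{-s_n}\le Cq_n^{-(\gamma-1)/2}.$$

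The $q_n$ grow at least geometrically, so these terms are summable. Since $\sigma_n\to\infty$, $\mathbb E_z\tau<\infty$. ∎

### 4.6 Proposition 3.1

Two solutions of the moment equation differ by a function $h$ with $\mathbb E[h(X)|Z]=0$, and adding such an $h$ to a solution gives another. Part 2 follows.

For part 1, let $h$ also belong to $L^p(\mathbb P^X)$. By section 4.2, $F_h\equiv0$ and $F_{|h|}$ is locally bounded. For $\theta$ in a dense set, $\mathbb E|h(\theta+\varepsilon)|^p<\infty$. With $P$ as in A4, Hölder's inequality shows that $u(w)=\mathbb E[h(\theta+\varepsilon)w^P]$ is then entire. Conditioning on $P$ gives

$$u^{(k)}(1)=\lambda^k\,\mathbb EF_h(\theta+\xi_1+\dots+\xi_k)=0\qquad(k\ge0).$$

Hence $u(0)=e^{-\lambda}\mathbb Eh(\theta+N)=0$ for these $\theta$. Uniqueness of the Laplace transform gives $h=0$ almost everywhere. ∎
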